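\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\title{A spacings proof of the limit theorem for the rank-based\\ Cram\'er--von Mises two-sample statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Curry, Dang and Sang on the limiting null distribution of their rank-based two-sample statistic and on its approximation by a degenerate quadratic statistic. The rank statistic is an equally weighted sum of squares. Replacing the equal weights by uniform spacings turns it into a statistic of independent observations. Because the spacings are independent of the ranks, their first two moments show that the mean squared error of this replacement is at most $3/(N+2)$, where $N$ is the total sample size. Parseval's identity and the finite-dimensional central limit theorem then give the result. The proof needs no functional or combinatorial limit theorem, no H\'ajek projection and no computation of moments of ranks.
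\end{abstract}

\section{Introduction}

Suppose that $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ are independent random samples from continuous distribution functions $F$ and $G$, and that we wish to test $H_0:F=G$ against $H_a:F\ne G$. Put $N=m+n$, and write $F_m$, $G_n$ and $H_N$ for the empirical distribution functions of the first, the second and the pooled sample. A classical distribution-free test rejects $H_0$ for large values of the Cram\'er--von Mises statistic
\[
T_c=\frac{mn}{N}\int_{-\infty}^{\infty}[F_m(x)-G_n(x)]^2\,dH_N(x).
\]
Curry, Dang and Sang \cite{CDS} considered instead the energy statistic (see Baringhaus and Franz \cite{BF}) evaluated at the standardized ranks,
\begin{align}
T=\frac{mn}{N}\Big\{&\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n|H_N(X_i)-H_N(Y_j)|
-\frac1{2m^2}\sum_{i,j=1}^m|H_N(X_i)-H_N(X_j)|\nonumber\\
&-\frac1{2n^2}\sum_{i,j=1}^n|H_N(Y_i)-H_N(Y_j)|\Big\}.\label{T}
\end{align}
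Their main theorem \cite[Theorem 2.5]{CDS} concerns $H_0$ with $m/n\to1$. It says that the standardized $T$ is asymptotically equivalent to an explicit degenerate quadratic statistic, and that both converge in distribution to a weighted sum of centered chi-square variables.

There are three earlier approaches to this limit. The proof in \cite{CDS} finds $\Var(T)$ from mixed moments of up to four ranks, computes the first and second order H\'ajek projections of $T$, and solves an eigenvalue problem. The second approach rests on the fact, shown by Deb and Sen \cite[Lemma 4.4]{DS}, that the univariate rank energy statistic is the Cram\'er--von Mises statistic. The limit law of $T$ is therefore the one found by Rosenblatt \cite{Rosenblatt}, whose argument was repaired by Fisz \cite{Fisz}. The usual proof of that law applies Donsker's theorem, justifies the replacement of $dH_N$ by $dF$, and expands the Brownian bridge in eigenfunctions as in Anderson and Darling \cite{AD}. The variance needed for standardizing is a separate calculation (Anderson \cite{Anderson}), and so is the quadratic approximation. In the third approach, Deb and Sen \cite{DS} treat multivariate ranks by limit theorems for permutation statistics, which they prove by Stein's method. See Deb, Bhattacharya and Sen \cite{DBS} for general kernels.

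In this paper we deal with the dependence among the ranks in one step. We write $T$ and its counterpart $S$ for independent uniform variables as two weighted sums of the same terms. The weights are $1/N$ for $T$ and the uniform spacings for $S$. A covariance calculation then bounds $\E(T-S)^2$. As the bound is in mean square, it carries the limit law, the mean, the variance and the quadratic approximation from $S$ to $T$ simultaneously. For $S$, all four come from one Fourier series.

Several ingredients are borrowed. Comparing $T$ with $S$ is the classical replacement of $dH_N$ by $dF$. Approximating a rank statistic in mean square, with the help of the independence of ranks and order statistics, is the method of H\'ajek \cite{Hajek} for linear rank statistics. The integral form of the energy statistic is in \cite{BF}, and the cosine components of Cram\'er--von Mises statistics are those of Durbin and Knott \cite{DK}. The truncation of the series is standard; see Serfling \cite[Section 5.5.2]{Serfling} and \cite{CDS}. What we add is the spacings estimate of Theorem \ref{compare}, which we have not seen elsewhere, and the short derivation of the whole theorem from it.

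Section 2 states the results and Section 3 summarizes the method. The proofs are collected in Section 4.

\section{Main Results}

We assume $H_0$ throughout. Let $U_1,\dots,U_N$ denote $F(X_1),\dots,F(X_m),F(Y_1),\dots,F(Y_n)$. These are independent and uniform on $[0,1]$. We discard the null event that two of them coincide. Their ranks $R_1,\dots,R_N$ are then the ranks of the original observations, and the values of $H_N$ in \eqref{T} are the numbers $R_i/N$. Define
\[
c_i=\sqrt{\frac{n}{mN}}\quad(i\le m),\qquad c_i=-\sqrt{\frac{m}{nN}}\quad(m<i\le N),
\]
so that
\begin{equation}\label{c}
\sum_i c_i=0,\qquad \sum_i c_i^2=1,\qquad \kappa:=\sum_i c_i^4\le\max_i c_i^2\le\frac1{\min(m,n)}.
\end{equation}
In this notation the statistic \eqref{T} and its counterpart $S$ are
\[
T=-\frac12\sum_{i,j=1}^Nc_ic_j\Big|\frac{R_i}{N}-\frac{R_j}{N}\Big|,\qquad
S=-\frac12\sum_{i,j=1}^Nc_ic_j|U_i-U_j|.
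\]
Our first result shows that little is lost in passing from one to the other.

\begin{theorem}\label{compare}
Under $H_0$, for all $m,n\ge1$,
\[
\E(T-S)^2\le\frac{3}{N+2}.
\]
\end{theorem}

To state the limit theorem, recall from \cite{CDS} the kernel
\[
h(x,y)=|F(x)-F(y)|+F(x)[1-F(x)]+F(y)[1-F(y)]-\frac23
\]
and the quadratic statistic
\[
\hat{\hat T}=\frac1N\sum_{i=1}^m\sum_{j=1}^nh(X_i,Y_j)-\frac1N\sum_{1\le i<j\le m}h(X_i,X_j)-\frac1N\sum_{1\le i<j\le n}h(Y_i,Y_j).
\]
Let $\eta_1,\eta_2,\dots$ be independent standard normal variables, and put
\[
w_k=\frac1{\pi^2k^2},\qquad Z_\infty=\sqrt{45}\,\sum_{k=1}^\infty w_k(\eta_k^2-1).
\]
This is the variable $Z_\infty$ of \cite{CDS}, where it is written in terms of $\lambda_k=-2w_k$.

\begin{theorem}\label{main}
Assume $H_0$ and let $m,n\to\infty$.
\begin{itemize}
\item[(i)] We have $\E T\to1/6$, $\Var(T)\to1/45$ and
\[
\frac{T-\E T}{\sqrt{\Var(T)}}\dto Z_\infty.
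\]
\item[(ii)] If also $m/n\to1$, then $(T-\E T-\hat{\hat T})/\sqrt{\Var(T)}\to0$ in mean square, hence in probability, and $\hat{\hat T}/\sqrt{\Var(T)}\dto Z_\infty$.
\end{itemize}
\end{theorem}

This contains all three assertions of \cite[Theorem 2.5]{CDS}. Part (i) places no condition on $m/n$, in agreement with what is known for $T_c$; see, for example, \cite[Section 2]{ELY}.

Exact moments are not needed for Theorem \ref{main}, but they are convenient when the test is applied. As a by-product, the spacings also give the formulas of \cite{Anderson} and \cite[Theorem 2.4]{CDS}.

\begin{theorem}\label{moments}
Under $H_0$,
\[
\E T=\frac{N+1}{6N},\qquad \Var(T)=\frac{N+1}{180N^2}\Big[4(N+1)-\frac{3N^2}{mn}\Big].
\]
\end{theorem}

\begin{remark}\rm
In \cite{CDS} the samples $\{0,2\}$ and $\{1,3\}$ are given as an example with $T\ne T_c$. Both statistics in fact equal $1/8$ there. The number $a_r$ in Lemma \ref{rep} below is the value of $(mn/N)(F_m-G_n)^2$ at the $r$th smallest observation, so that $T=T_c$ whenever there are no ties, as in \cite{DS}. We make no use of results about $T_c$.
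\end{remark}

\section{Summary}

Given the ranks, $S$ is a linear function of the uniform spacings, and $T$ is the value of that function when each spacing is set equal to $1/N$. The covariances of the spacings therefore control $T-S$. This observation takes the place of the projection calculations of \cite{CDS}, and of the tightness argument and the exact variance calculation in the empirical process approach. What remains is a series of squares of sums of independent bounded variables, to which the ordinary central limit theorem applies.

The proofs of Theorem \ref{compare} and Theorem \ref{main}(i) use only $\sum c_i=0$, $\sum c_i^2=1$ and $\max|c_i|\to0$, so they hold for any regression constants with these properties. They do depend on the order of the real line, and we make no claim about the spatial rank statistic proposed in \cite{CDS}.

\section{Proofs}

Besides Parseval's identity and the sums $\sum w_k=1/6$ and $\sum w_k^2=1/90$, we use two textbook facts.

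\begin{itemize}
\item[(A)] The ranks $(R_1,\dots,R_N)$ are independent of the order statistics $U_{(1)}<\dots<U_{(N)}$ \cite[Lemma 13.1]{vdV}. The lengths of the $N+1$ intervals into which these points cut $[0,1]$ are uniformly distributed on the simplex \cite{Pyke}. In particular, the spacings $D_r=U_{(r+1)}-U_{(r)}$, $1\le r<N$, satisfy
\[
\E D_r=\frac1{N+1},\qquad \E D_rD_s=\frac{1+I(r=s)}{(N+1)(N+2)}.
\]
\item[(B)] If $V_1,V_2,\dots$ are i.i.d.\ bounded vectors in $\mathbb R^d$ with mean zero and identity covariance matrix, and if $\sum_{i\le N}c_i^2=1$ and $\max_{i\le N}|c_i|\to0$, then $\sum_{i\le N}c_iV_i\dto(\eta_1,\dots,\eta_d)$. This is a special case of the Lindeberg--Feller theorem \cite[Proposition 2.27]{vdV}.
\end{itemize}

For $u,t\in[0,1]$ put $e_u(t)=I(u\le t)-t$ and
\[
B(t)=\sum_{i=1}^Nc_iI(U_i\le t)=\sum_{i=1}^Nc_ie_{U_i}(t).
\]
The two sums agree because $\sum c_i=0$. The first lemma writes $T$ and $S$ as weighted sums of the same terms.

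\begin{lemma}\label{rep}
Let $a_r=\big[\sum_ic_iI(R_i\le r)\big]^2$. Then
\[
T=\frac1N\sum_{r=1}^{N-1}a_r,\qquad S=\int_0^1B(t)^2\,dt=\sum_{r=1}^{N-1}a_rD_r,\qquad \int_0^1B(t)^4\,dt=\sum_{r=1}^{N-1}a_r^2D_r.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{rep}.} Since $\sum c_i=0$, we have $-\frac12\sum_{i,j}c_ic_j(x_i-x_j)^2=(\sum_ic_ix_i)^2$ for all real $x_i$. Take $x_i=I(u_i\le t)$ with $u_i\in[0,1]$ and integrate over $t$ to get
\[
-\frac12\sum_{i,j}c_ic_j|u_i-u_j|=\int_0^1\Big[\sum_ic_iI(u_i\le t)\Big]^2dt.
\]
Whether $u_i=R_i/N$ or $u_i=U_i$, the integrand equals $a_r$ between the $r$th and the $(r+1)$st smallest $u_i$, and it vanishes below the smallest and above the largest. The three formulas follow.\eop

\noindent{\bf Proof of Theorem \ref{compare}.} By Lemma \ref{rep}, $S-T=\sum_ra_r(D_r-1/N)$. By (A) and $N\ge2$,
\[
\E\Big(D_r-\frac1N\Big)\Big(D_s-\frac1N\Big)=\frac{I(r=s)-(N-2)/N^2}{(N+1)(N+2)}\le\frac{I(r=s)}{N+2}\,\E D_r.
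\]
The $a_r$ are nonnegative functions of the ranks, so they are independent of the spacings, and
\[
\E(S-T)^2\le\frac1{N+2}\,\E\sum_ra_r^2D_r=\frac1{N+2}\int_0^1\E B(t)^4\,dt.
\]
For fixed $t$ the variables $e_{U_i}(t)$ are independent, centered and bounded by $1$ in absolute value. Hence $\E B(t)^4\le\sum_ic_i^4+3\sum_{i\ne j}c_i^2c_j^2\le3$.\eop

The ranks play no further part in the proof of Theorem \ref{main}. The next two lemmas concern independent variables only.

\begin{lemma}\label{limit}
We have $\E S=1/6$, and $S\dto W:=\sum_{k\ge1}w_k\eta_k^2$ as $m,n\to\infty$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{limit}.} The functions $\sqrt2\sin(k\pi t)$, $k\ge1$, form an orthonormal basis of $L^2[0,1]$, and direct integration gives
\begin{equation}\label{coef}
\int_0^1e_u(t)\sqrt2\sin(k\pi t)\,dt=\frac{\phi_k(u)}{k\pi},\qquad\text{where }\phi_k(u)=\sqrt2\cos(k\pi u).
\end{equation}
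Parseval's identity for $B$ therefore reads
\[
S=\sum_{k=1}^\infty w_k\xi_k^2,\qquad \xi_k=\sum_{i=1}^Nc_i\phi_k(U_i).
\]
The variables $\phi_k(U_1)$, $k\ge1$, are bounded, centered and orthonormal. Thus $\E\xi_k^2=1$ and $\E S=1/6$. Let $S_d$ and $W_d$ be the sums of the first $d$ terms of the series for $S$ and $W$. By (B) and \eqref{c}, $(\xi_1,\dots,\xi_d)\dto(\eta_1,\dots,\eta_d)$, and so $S_d\dto W_d$. Since $\E|S-S_d|=\E|W-W_d|=\sum_{k>d}w_k$, we have for every real $x$
\[
|\E e^{ixS}-\E e^{ixW}|\le|\E e^{ixS_d}-\E e^{ixW_d}|+2|x|\sum_{k>d}w_k.
\]
Let $m,n\to\infty$ and then $d\to\infty$.\eop

Now let $g(u,v)=\int_0^1e_u(t)e_v(t)\,dt$. Then $S=\int_0^1B(t)^2dt=\sum_{i,j}c_ic_jg(U_i,U_j)$. Denote the off-diagonal part of this sum by $Q=\sum_{i\ne j}c_ic_jg(U_i,U_j)$.

\begin{lemma}\label{quad}
For all $m,n\ge1$,
\[
\E(S-\E S-Q)^2\le\kappa,\qquad \E Q^2=\frac{1-\kappa}{45},\qquad \E(Q-\hat{\hat T})^2\le\frac{2(m-n)^2}{45N^2}.
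\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{quad}.} By \eqref{coef} and Parseval's identity, $g(u,v)=\sum_kw_k\phi_k(u)\phi_k(v)$, and the series converges uniformly. Hence $\E g(u,U_1)=0$ for every $u$, and $\E g(U_1,U_2)^2=\sum w_k^2=1/90$. The variables $g(U_i,U_j)$, $i<j$, are thus centered. They are also uncorrelated, as one sees by first integrating over a variable that occurs in only one of two given pairs. So for any real symmetric array $(\alpha_{ij})$,
\begin{equation}\label{iso}
\E\Big[\sum_{i\ne j}\alpha_{ij}g(U_i,U_j)\Big]^2=\frac1{45}\sum_{i\ne j}\alpha_{ij}^2.
\end{equation}
The difference $S-Q=\sum_ic_i^2g(U_i,U_i)$ has mean $\E S$ and independent summands. As $|g|\le1$, its variance is at most $\kappa$. This is the first assertion. The second is \eqref{iso} with $\alpha_{ij}=c_ic_j$.

For the third, note that $\int_0^1(e_u-e_v)^2dt=|u-v|$ and $\int_0^1e_u^2\,dt=1/3-u(1-u)$. Expanding the square gives $h(x,y)=-2g(F(x),F(y))$. Therefore $\hat{\hat T}=\sum_{i\ne j}b_ib_jg(U_i,U_j)$, where $b_i=\operatorname{sign}(c_i)/\sqrt N$. Since $\sum b_i^2=1$ and $\sum b_ic_i=2\sqrt{mn}/N$, formula \eqref{iso} yields
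\[
45\,\E(Q-\hat{\hat T})^2\le\sum_{i,j}(c_ic_j-b_ib_j)^2=2-2\Big(\sum_ib_ic_i\Big)^2=\frac{2(m-n)^2}{N^2},
\]
as claimed.\eop

\noindent{\bf Proof of Theorem \ref{main}.} Theorem \ref{compare} and Lemma \ref{limit} give $T\dto W$ and $\E T\to1/6$. Write $\|V\|=(\E V^2)^{1/2}$. Centering does not increase this norm, so by Theorem \ref{compare}, Lemma \ref{quad} and \eqref{c},
\[
\|T-\E T-Q\|\le\|T-S\|+\|S-\E S-Q\|\le\sqrt{3/(N+2)}+\sqrt\kappa\to0.
\]
As $\|Q\|^2\to1/45$, it follows that $\Var(T)\to1/45$. By Slutsky's lemma the standardized $T$ converges in distribution to $\sqrt{45}\,(W-1/6)=Z_\infty$, which proves (i).

If $m/n\to1$, then $\|Q-\hat{\hat T}\|\to0$ by Lemma \ref{quad}, and so $\|T-\E T-\hat{\hat T}\|\to0$. Together with (i) and Slutsky's lemma, this proves (ii).\eop

\noindent{\bf Proof of Theorem \ref{moments}.} Lemma \ref{rep} and (A) give
\begin{equation}\label{exact}
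\E S=\frac{N\,\E T}{N+1},\qquad \E S^2=\frac{N^2\,\E T^2+(N+1)\int_0^1\E B(t)^4\,dt}{(N+1)(N+2)}.
\end{equation}
The formula for $\E T$ follows from $\E S=1/6$. With $p=t(1-t)$, the variable $e_{U_1}(t)$ has second moment $p$ and fourth moment $p-3p^2$. Hence $\E B(t)^4=3p^2+\kappa(p-6p^2)$, whose integral is $(3-\kappa)/30$. Next, $g(U_i,U_i)=1/3-U_i(1-U_i)$ has variance $1/180$, and it is uncorrelated with $Q$ because $\E g(u,U_1)=0$. Thus
\[
\E S^2=\frac1{36}+\frac\kappa{180}+\frac{1-\kappa}{45}=\frac{3-\kappa}{60}.
\]
Now \eqref{exact} gives $\E T^2=(N+1)(3-\kappa)/(60N)$. Substituting $\kappa=N/(mn)-3/N$ and subtracting $(\E T)^2$ yields the variance.\eop

\end{document}
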